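\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathbb W}
\newcommand{\epl}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\OO}{\mathcal O}
\newcommand{\HH}{\mathcal H}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Law}{\operatorname{Law}}

\title{An optimal whitening filter for stochastic processes\\ driven by colored noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

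\begin{document}
\maketitle

\begin{abstract}
We consider inference for a stochastic differential equation from data which are only weakly close to its solution, such as trajectories driven by colored noise. The law of such data is typically singular with respect to the model, and likelihood-based estimators fail. We show that an exponential filter perturbed by a simulated Brownian motion removes this obstruction. Without knowledge of the drift, it returns a path which is close in total variation to an exact solution of the limit equation, Lévy area correction included. Any procedure designed for white noise can then be applied unchanged. If the drift is $s$-Hölder, $0<s\le1$, and the data are within root mean square distance $\epl$ of the model on $[0,T]$, the error is of order $\sqrt T\epl^{s/(s+2)}$. We prove that this order is minimax optimal among all ways of preprocessing the data. For additive Ornstein--Uhlenbeck noise and a contractive parametric drift, a variant of the filter works in the whole range $T=o(\epl^{-4})$.
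\end{abstract}

\section{Introduction}

A stochastic differential equation (SDE) driven by white noise,
\begin{equation}\label{eq:limit}
\dd X_t=b(X_t)\dd t+S(X_t)\dd W_t,\qquad X_0=x_0\in\R^d,
\end{equation}
is usually the limit of a more detailed system with a fast time scale, and it is this system which generates the data. The basic example is an equation driven by colored noise with a short correlation time. Its solution $X^\epl$ converges weakly to a diffusion, whose drift in general contains a Lévy area correction \cite[Section 5.1]{Pav14}. The paths of $X^\epl$ are differentiable, however, so the total variation distance between the two laws equals one for every $\epl$. Statistical theory for \eqref{eq:limit} therefore does not apply to the data. In fact, the maximum likelihood estimator (MLE) is known to be inconsistent in such situations \cite{PaS07,PPS09,PRZ25}.

The known remedies treat one estimator at a time. They include subsampling \cite{PaS07,PPS09}, estimating equations which involve filtered data \cite{AGP23,APZ22,GaZ23}, and estimators designed to be stable under weak perturbations \cite{Kru18,BKP25}. The instability of the MLE is explained through rough paths in \cite{DFM16}, and a central limit theorem for a minimum distance estimator, for one-dimensional Langevin dynamics with known diffusion coefficient, is proved in \cite{BKP25}. For colored noise, Pavliotis, Reich and Zanoni \cite{PRZ25} insert the exponential filter $\dd Z_t=\delta^{-1}(X_t^\epl-Z_t)\dd t$ in selected places of the MLE and of stochastic gradient descent in continuous time (SGDCT). They prove consistency as $T\to\infty$ and then $\epl\to0$, for drifts which are linear in the parameter, with additive noise and in one example with a Lévy area correction. They leave open general multiplicative noise, nonlinear and nonparametric drifts, rates, central limit theorems, and discrete noisy observations.

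The goal of this paper is to answer the question behind this list: can the data be transformed, without knowing the drift, into data which are statistically indistinguishable from a trajectory of \eqref{eq:limit}? We show that they can, and that it suffices to add noise to the filter. If $S$ is constant, the transformation of an observed path $\xi$ is
\begin{equation}\label{eq:filter0}
\dd Z_t=\frac1\delta(\xi_{t+\delta}-Z_t)\dd t+S\dd B_t,\qquad Z_0=x_0,
\end{equation}
where $B$ is a simulated Brownian motion. The filter takes the low frequencies from the data and the high frequencies from $B$. For multiplicative noise, an explicit quadratic correction is added.

Our main contribution is the analysis of this filter and the proof of its optimality. Suppose that $b$ is $s$-Hölder and that the data can be coupled with $X$ within root mean square distance $\epl$, whatever mechanism produced them. Then the law of the whole path $(Z_t)_{t\in[0,T]}$ is within total variation distance $C\sqrt T\epl^{s/(s+2)}$ of the law of $X$ (Theorem \ref{thm:tv}). No other preprocessing achieves a better order (Theorem \ref{thm:sharp}). Both results hold in every dimension and with multiplicative noise. When this distance vanishes, the asymptotic theory of the white noise model transfers to the data, including efficiency of the MLE, limit theorems for SGDCT, and nonparametric and Bayesian results. For multiplicative colored noise we also obtain a relative entropy bound which is informative for all $T$ (Theorem \ref{thm:colored}). For additive noise and contractive parametric drifts we reach $T=o(\epl^{-4})$ (Theorem \ref{thm:long}), the range in which \cite{PRZ25} formally derive asymptotic normality in a scalar linear example.

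Several ingredients come from earlier work. The fact that \eqref{eq:filter0} maps Brownian motion to Brownian motion belongs to the theory of dynamic bridges in models of insider trading \cite{BaP98,FWY99}, see \cite[Section 3]{CCD11}. Its known extensions to diffusions \cite{CCD11,PaSh13} are exact, but they are built from a transition density or an intertwining kernel, and hence require the drift and an uncorrupted input. What is needed here is a filter which is free of the drift and tolerates errors in its input. Our proof uses stochastic parallel transport \cite{Hsu02}, and a feedback control whose cost is measured by Girsanov's theorem, as in \cite{KuS20,UsB23}. The comparison of experiments through Markov kernels is due to Le Cam \cite{LeY00}, and our randomization of preliminary estimators is a variant of his discretization device. For correctly specified diffusions, such comparisons appear in \cite{DaR07,GeL14}. We are not aware of an earlier result of this kind for colored noise or multiscale data.

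\paragraph{Outline.}
Section \ref{sec:setting} describes the setting. In Section \ref{sec:filter} we define the filter and state the main results, which are proved in Section \ref{sec:proofs}. Section \ref{sec:levy} treats multiplicative colored noise, and Section \ref{sec:long} treats long time intervals for additive noise. Section \ref{sec:conclusion} discusses what remains open.

\section{Problem setting}\label{sec:setting}

In \eqref{eq:limit} we take $S=a^{1/2}$, where $a$ is the diffusion matrix. The initial point $x_0$ is known, and $T\ge1$ throughout. We write $\langle x\rangle=1+|x|$, and $|\cdot|$ is the Euclidean or Frobenius norm.

\begin{assumption}\label{as:main}
There are constants $L\ge1$, $s\in(0,1]$ and $q\in\{0\}\cup[1,\infty)$ such that:
\begin{itemize}
\item[(i)] $a\in C^3$ is symmetric, $L^{-1}I\le a\le LI$, and its derivatives of orders one to three are bounded by $L$;
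\item[(ii)] $|b(x)|\le L\langle x\rangle^q$ and $|b(x)-b(y)|\le L(\langle x\rangle+\langle y\rangle)^q|x-y|^s$. If $q\ge1$, then also $b(x)\cdot x\le L-|x|^{q+1}/L$.
\end{itemize}
\end{assumption}

The case $q=0$ covers all bounded Hölder drifts, with no ergodicity requirement. The case $q\ge1$ covers dissipative drifts such as $-x$ and $x-|x|^2x$. Equation \eqref{eq:limit} has a unique weak solution. We denote its law on $C([0,T];\R^d)$ by $Q_{b,a}$, or by $Q_b$ when $a$ is clear.

The observation is a random element $\xi$ of $L^2([0,T];\R^d)$. We let $\mathcal N_\epl(Q)$ be the set of laws of those $\xi$ which can be coupled with a process $X$ of law $Q$ so that
\begin{equation}\label{eq:ball}
\frac1T\,\E\int_0^T|\xi_t-X_t|^2\dd t\le\epl^2 .
\end{equation}
The coupling need not be adapted to any filtration. This is a time-averaged form of the error estimate recalled in \cite[Section 2.1]{PRZ25}, and it carries no information on the fast dynamics.

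We write $\TV(P,Q)=\sup_E|P(E)-Q(E)|$ and $\HH(P|Q)$ for the relative entropy, so that $\TV^2\le\HH/2$ by Pinsker's inequality. Both quantities decrease under Markov kernels. The Wiener measure is $\W$, and $[M]$ is the trace of the quadratic variation of $M$. For a process or a random variable $U$,
\[
U=\OO(\alpha)\quad\text{means}\quad\sup_t\,(\E|U_t|^p)^{1/p}\le C_p\,\alpha\quad\text{for every }p\ge1 .
\]
By Hölder's inequality, $\OO(\alpha)\OO(\alpha')=\OO(\alpha\alpha')$. The positive constants $c,C,C_p$ may depend on $d$, $x_0$, the cutoff function fixed below, and the constants in the hypotheses. They never depend on $T$ or on the small parameters.

\section{Parameter estimation from whitened data}\label{sec:filter}

\subsection{The whitening filter}

Let $(\mathfrak g_{ij})=a^{-1}$, and let
\[
\Gamma^k_{ij}=\frac12\sum_la_{kl}(\partial_i\mathfrak g_{jl}+\partial_j\mathfrak g_{il}-\partial_l\mathfrak g_{ij}),\qquad
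\omega^k=\frac12\sum_{i,j}a_{ij}\Gamma^k_{ij}
\]
be the Christoffel symbols of this metric and half their trace. For $v\in\R^d$, let $\Gamma_v(z)$ be the matrix with entries $(\Gamma_v)_{kj}=\sum_i\Gamma^k_{ij}v_i$. The functions $\Gamma$ and $\omega$ are bounded together with two derivatives. The only other properties we use are
\begin{equation}\label{eq:gamma}
\Gamma_uv=\Gamma_vu,\qquad \partial_va+\Gamma_va+a\Gamma_v^\top=0 .
\end{equation}
Fix a smooth $\psi\colon\R^d\to[0,1]$ which equals one near the origin and has a compact support so small that $\psi(v)|\Gamma_v(z)v|\le|v|$ for all $v,z$. Set
\[
\ell(z,x)=v+\tfrac12\psi(v)\Gamma_v(z)v,\qquad v=x-z .
\]
Then $\ell$ is globally Lipschitz and $\ell(z,x)\cdot v\ge|v|^2/2$.

Given a width $\delta\in(0,1]$ and a Brownian motion $B$ independent of everything else, the \emph{whitened data} $Z$ are the solution of
\begin{equation}\label{eq:filter}
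\dd Z_t=\mathbf 1_{\{t\le T-\delta\}}\Big(\frac1\delta\,\ell(Z_t,\xi_{t+\delta})-\omega(Z_t)\Big)\dd t+S(Z_t)\dd B_t,\qquad Z_0=x_0 .
\end{equation}
We denote by $K_\delta(\xi,\cdot)$ the law of $Z$ given $\xi$. The filter does not involve $b$, and it can be run online with delay $\delta$.

\begin{example}
If $a$ is constant, then $\Gamma=0$ and we recover \eqref{eq:filter0} on $[0,T-\delta]$. If $d=1$, then $\Gamma=-S'/S$, and $-\omega=SS'/2$ is the Stratonovich correction.
\end{example}

\subsection{Convergence and optimality}

Girsanov's theorem bounds the relative entropy caused by an error in the drift, while errors in the volatility or in the position generally make the laws singular. Our first result shows that after filtering all three errors have a finite cost.

\begin{theorem}\label{thm:entropy}
Let Assumption \ref{as:main} hold and let $\delta^{s/2}\le\kappa\le1$. On a filtered probability space with a Brownian motion $W$, let $\xi$ be progressively measurable and let
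\[
\dd X_t=(b(X_t)+r_t)\dd t+S(X_t)\dd W_t+\dd M_t,
\]
where $r$ is progressively measurable and $M$ is a continuous local martingale with $\dd[M]_t=m_t^2\dd t$. Assume that $\langle X\rangle^q=\OO(1)$, $X_0-x_0=\OO(\delta)$, and
\[
r=\OO(\kappa),\qquad m=\OO(\kappa\sqrt\delta),\qquad \xi-X=\OO(\kappa\delta).
\]
Then the solution of \eqref{eq:filter} satisfies $\HH(\Law(Z)\,|\,Q_b)\le CT\kappa^2$.
\end{theorem}

In total variation, nothing beyond \eqref{eq:ball} is needed. We also allow the data to have a diffusion matrix $a'$ which differs from the one used in the filter.

\begin{theorem}\label{thm:tv}
Let Assumption \ref{as:main} hold for $(a,b)$ and $(a',b)$, and let $\eta=\sup_x|a'(x)^{1/2}-a(x)^{1/2}|$. Then for all $\delta\in(0,1]$ and $P\in\mathcal N_\epl(Q_{b,a'})$,
\[
\TV(PK_\delta,Q_{b,a})\le C\sqrt T\Big(\delta^{s/2}+\frac\epl\delta+\frac\eta{\sqrt\delta}\Big).
\]
In particular, if $a'=a$, $\epl\le1$ and $\delta=\epl^{2/(s+2)}$, the distance is at most $C\sqrt T\epl^{s/(s+2)}$.
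\end{theorem}

To discuss optimality, let $\mathcal B_s$ be the set of drifts with $|b|\le1$ and $|b(x)-b(y)|\le|x-y|^s$, and define
\[
\mathfrak D(T,\epl)=\inf_K\ \sup_{b\in\mathcal B_s}\ \sup_{P\in\mathcal N_\epl(Q_b)}\TV(PK,Q_b).
\]
The infimum runs over all Markov kernels from $L^2([0,T];\R^d)$ to $C([0,T];\R^d)$. They may use the whole path and depend on $a,s,T,\epl$. Thus $\mathfrak D$ is the Le Cam deficiency of the perturbed observations with respect to the exact ones.

\begin{theorem}\label{thm:sharp}
Let $a$ satisfy Assumption \ref{as:main}(i) and let $s\in(0,1]$. For all $T\ge1$ and $\epl\in(0,1]$,
\[
c\min\big\{1,\sqrt T\epl^{s/(s+2)}\big\}\le\mathfrak D(T,\epl)\le C\min\big\{1,\sqrt T\epl^{s/(s+2)}\big\},
\]
and the upper bound is attained by the filter \eqref{eq:filter}.
\end{theorem}

For Lipschitz drifts, whitening is therefore possible uniformly over the class if and only if $T\epl^{2/3}\to0$. If no rate is required, weak convergence and local regularity suffice.

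\begin{corollary}\label{cor:weak}
Let $a\in C^3$ be positive definite, let $b$ be locally Hölder, and assume that \eqref{eq:limit} does not explode. Fix $T$, and let $P_n\to Q_b$ weakly on $L^2([0,T];\R^d)$. Then there are filters $K^n$ of the form \eqref{eq:filter}, built from matrices which agree with $a$ on balls increasing to $\R^d$, such that $\TV(P_nK^n,Q_b)\to0$.
\end{corollary}

This applies, for instance, to elliptic limits in periodic homogenization \cite{PaS07} and in systems driven by deterministic chaos \cite{KeM16}, and to the example with unbounded coefficients in \cite[Section 5]{PRZ25}.

\subsection{Unknown diffusion coefficient}

For additive noise, the threshold does not change when $a$ is unknown. Let $\mathcal A$ be the set of symmetric matrices between $L^{-1}I$ and $LI$, let $\Pi_{\mathcal A}$ be the Frobenius projection onto it, and let $N$ be an independent standard Gaussian vector in the space of symmetric matrices. Set
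\[
\gamma=\sqrt T\epl^{s/(s+2)},\qquad\delta=\epl^{2/(s+2)},\qquad\Delta=\gamma\delta,\qquad\rho=\gamma^{1/4}\sqrt{\delta/T},
\]
and define
\[
\widehat a=\frac1{\Delta(T-\Delta)}\int_0^{T-\Delta}(\xi_{t+\Delta}-\xi_t)^{\otimes2}\dd t,\qquad\widetilde a=\Pi_{\mathcal A}(\widehat a+\rho N).
\]

\begin{theorem}\label{thm:unknown}
Let $a\in\mathcal A$, let $b$ satisfy Assumption \ref{as:main}(ii), and let $\Law(\xi)\in\mathcal N_\epl(Q_{b,a})$ with $\gamma\le1/2$. Let $Z$ be obtained from the same path $\xi$ by the filter with diffusion matrix $\widetilde a$. Then
\[
\TV\big(\Law(\widetilde a,Z),\ \nu(\mathrm da')\,Q_{b,a'}(\mathrm dz)\big)\le C\gamma^{1/4},
\]
where $\nu=\Law(\Pi_{\mathcal A}(a+\rho N))$ does not depend on $b$.
\end{theorem}

Up to this error, the output is a white noise trajectory with the true drift and with a known diffusion matrix close to $a$.

\subsection{Estimators based on whitened data}\label{sec:estimators}

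If $\TV(\Law(Z),Q_b)\to0$, then for arbitrary measurable statistics $\Phi_T$ the laws of $\Phi_T(Z)$ and $\Phi_T(X)$ merge in total variation. Rates in probability, limit laws, levels of tests and coverage of confidence sets are therefore the same for $Z$ as for $X$. For example, the central limit theorem for SGDCT \cite{SiS20} and the nonparametric Bayesian results of \cite{NiR20} hold for the unmodified procedures applied to $Z$, whenever the limit equation satisfies the hypotheses of those papers.

\begin{example}\label{ex:mle}
Let $b=\sum_j\theta_jf_j$ with known vector fields $f_j$. Assume that $X$ is ergodic with invariant measure $\mu$, and that the Fisher information $\mathcal I_{jk}=\E^\mu[f_j\cdot a^{-1}f_k]$ is finite and invertible. The MLE $\widehat\theta(Z)$ solves
\[
\sum_k\widehat\theta_k\int_0^T(f_j\cdot a^{-1}f_k)(Z_t)\dd t=\int_0^T(a^{-1}f_j)(Z_t)\cdot\dd Z_t\qquad\text{for all }j.
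\]
Under $Q_b$, the ergodic theorem and the martingale central limit theorem give $\sqrt T(\widehat\theta-\theta)\to\mathcal N(0,\mathcal I^{-1})$ in law. The same efficient limit thus holds for the whitened data when $T\to\infty$ and $T\epl^{2s/(s+2)}\to0$. No coercivity condition on $\E[f(X)\otimes f(Z)]$, as assumed in \cite{PRZ25}, is needed.
\end{example}

\begin{remark}
The width can be chosen without knowing $\epl$. With $\delta=(T\log(e+T))^{-1/s}$ and $a'=a$, the bound in Theorem \ref{thm:tv} vanishes as $T\to\infty$ in the optimal range, up to a logarithmic factor.
\end{remark}

\section{Convergence analysis}\label{sec:proofs}

We first prove a stable version of the fact that the filter preserves Brownian motion. We then reduce the general case to this one by means of a moving frame, and finally prove the results of Section \ref{sec:filter}.

\subsection{The Brownian case}

We use two standard forms of Girsanov's theorem. Let $Q$ be the law of the solution of a well-posed equation $\dd X=\mu(t,X)\dd t+S(X)\dd W$ with invertible $S$.
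\begin{itemize}
\item[(G1)] If, on some filtered space, $\dd Z=(\mu(t,Z)+S(Z)u)\dd t+S(Z)\dd B$ and $Z_0$ has the law of $X_0$, then $\HH(\Law(Z)|Q)\le\frac12\E\int|u|^2\dd t$. This follows by stopping and lower semicontinuity of the entropy, as in \cite[Proposition 1]{Leh13}.
\item[(G2)] If $\HH(P|Q)<\infty$, then under $P$ the canonical process solves such an equation with $\frac12\E\int|u|^2\dd t\le\HH(P|Q)$ \cite[Theorems 2.1 and 2.3]{Leo12}.
\end{itemize}
Applying (G2) and then (G1) gives, for two drifts $b$ and $\bar b$,
\begin{equation}\label{eq:change}
\HH(\Law(Z)|Q_b)\le2\HH(\Law(Z)|Q_{\bar b})+L\,\E\int|b-\bar b|^2(Z_t)\dd t .
\end{equation}

\begin{lemma}\label{lem:moments}
Let $\dd v=\mu\dd t+\dd N$, where $N$ is a continuous local martingale. Suppose that $v\cdot\mu\le-\lambda|v|^2+n^2$ and $\dd[N]\le n^2\dd t$ for a constant $\lambda>0$ and a process $n\ge0$. If $v_0=\OO(\alpha)$ and $n=\OO(\alpha\sqrt\lambda)$, then $v=\OO(\alpha)$.
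\end{lemma}
\begin{proof}
For $p\ge2$, Itô's formula and Young's inequality bound the drift of $|v|^p$ by
\[
-p\lambda|v|^p+p^2|v|^{p-2}n^2\le-\lambda|v|^p+C_p\lambda^{1-p/2}n^p .
\]
Multiply by $e^{\lambda t}$, localize, and use Fatou's lemma.
\end{proof}

For continuous paths $w$ and $B$, let $\Psi(w,B)$ be the solution $y$ of
\[
\dd y_t=\delta^{-1}(w_t-y_t)\dd t+\dd B_t,\qquad y_0=0 .
\]
The next identity is the known one mentioned in the introduction. We include a proof for completeness.

\begin{lemma}\label{lem:exact}
Let $w$ be a Brownian motion with initial law $\mathcal N(0,\delta I)$, and let $B$ be an independent standard Brownian motion. Then $\Psi(w,B)$ is a standard Brownian motion.
\end{lemma}
\begin{proof}
We may take $d=1$. The process $U=w-y$ solves $\dd U=-\delta^{-1}U\dd t+\dd w-\dd B$, so $\E U_t^2=\delta$ for all $t$. The function $\varphi(t)=\E[U_ty_t]$ satisfies
\[
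\varphi'=-\varphi/\delta+\E U_t^2/\delta-1=-\varphi/\delta,\qquad\varphi(0)=0,
\]
and hence vanishes. It follows that $\E[U_ty_r]=e^{-(t-r)/\delta}\varphi(r)=0$ for $r\le t$, so $y$ has orthogonal increments. Moreover $\frac{\mathrm d}{\mathrm dt}\E y_t^2=2\varphi/\delta+1=1$. Since $y$ is a centered Gaussian process, the claim follows.
\end{proof}

\begin{lemma}\label{lem:stable}
Let $(\widetilde W,\widetilde B)$ be a $2d$-dimensional Brownian motion in a filtration $(\mathcal G_t)_{t\le T'}$, and let $\zeta\sim\mathcal N(0,\delta I)$ be $\mathcal G_0$-measurable. Suppose that $\widehat W_0=0$ and
\[
\dd\widehat W=\vartheta\dd t+\dd\widetilde B,\qquad\dd V=\dd\widetilde W-\dd\widehat W+\alpha\dd t+\dd N,
\]
where $V,\vartheta,\alpha$ are progressively measurable and $N$ is a continuous local martingale. Then
\[
\HH(\Law(\widehat W)|\W)\le\E\int_0^{T'}\big(|\alpha|^2+|\vartheta-V/\delta|^2\big)\dd t+\frac1\delta\,\E\big(|V_0-\zeta|^2+[N]_{T'}\big).
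\]
\end{lemma}
\begin{proof}
Let $D$ solve $\dd D=-\delta^{-1}D\dd t+\dd N$ with $D_0=V_0-\zeta$. By Itô's formula,
\begin{equation}\label{eq:D}
\frac2\delta\,\E\int_0^{T'}|D|^2\dd t\le\E\big(|V_0-\zeta|^2+[N]_{T'}\big).
\end{equation}
Define
\[
w^*_t=\zeta+\widetilde W_t+\int_0^t\Big(\alpha+\frac D\delta\Big)\dd r,\qquad
B^*_t=\widetilde B_t+\int_0^t\Big(\vartheta-\frac V\delta+\frac D\delta\Big)\dd r .
\]
Then $V-D=w^*-\widehat W$ and $\dd\widehat W=\delta^{-1}(V-D)\dd t+\dd B^*$, which means that $\widehat W=\Psi(w^*,B^*)$. By Lemma \ref{lem:exact}, $\HH(\Law(\widehat W)|\W)$ is at most the entropy of $(w^*,B^*)$ relative to the pair $(w,B)$ of that lemma. By (G1), this is at most
\[
\E\int_0^{T'}\big(|\alpha|^2+|\vartheta-V/\delta|^2+2|D|^2/\delta^2\big)\dd t,
\]
and \eqref{eq:D} concludes the proof.
\end{proof}

\subsection{Reduction by a moving frame}

Throughout this subsection the hypotheses of Theorem \ref{thm:entropy} hold, with filtration $(\mathcal F_t)$, and $t\le T'=T-\delta$. A prime on a process denotes the shift by $\delta$, as in $X'_t=X_{t+\delta}$. We work in the filtration $\mathcal G_t=\mathcal F_{t+\delta}\vee\sigma(B_r,r\le t)$. Since $B$ is independent of $\mathcal F_T$, the covariation of $X'$ and $Z$ vanishes. Note that $\sqrt\delta\le\kappa$.

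\begin{lemma}\label{lem:tracking}
The process $v=X'-Z$ is $\OO(\sqrt\delta)$. Consequently $\langle Z\rangle^q=\OO(1)$, and the drift of $Z$ is $\OO(\delta^{-1/2})$.
\end{lemma}
\begin{proof}
The Burkholder--Davis--Gundy inequality gives $X_t-x_0=\OO(\sqrt\delta)$ for $t\le\delta$. Applying it again to $\int(S(X)-S(x_0))\dd W$ and to $M$, we get
\begin{equation}\label{eq:v0}
v_0=S(x_0)W_\delta+\OO(\delta).
\end{equation}
Since $\ell$ is Lipschitz and $\xi-X=\OO(\delta)$, the drift of $v$ is $-\ell(Z,X')/\delta+\OO(1)$. The density of its quadratic variation is $\OO(1)$. As $\ell(Z,X')\cdot v\ge|v|^2/2$, Lemma \ref{lem:moments} applies with $\lambda=1/(4\delta)$.
\end{proof}

We next regularize the drift. Project the values of $b$ onto the ball of radius $1/\delta$, which changes them by at most $\delta|b|^2$ and preserves the Hölder bound. Then convolve with a smooth mollifier at scale $\sqrt\delta$. The resulting function $\bar b$ is bounded and Lipschitz, and
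\begin{equation}\label{eq:bbar}
|\bar b|\le C\langle x\rangle^q,\qquad|\bar b-b|\le C\langle x\rangle^{2q}\delta^{s/2},\qquad|\nabla^k\bar b|\le C\langle x\rangle^q\delta^{(s-k)/2},\quad k=1,2 .
\end{equation}
From now on $a$, $\Gamma$, $\omega$ and $\bar b$ are evaluated at $Z_t$ unless another argument is shown. Let $F$ solve the linear Stratonovich equation
\[
\dd F=\sum_iF\,\Gamma_{e_i}\circ\mathrm dZ^i,\qquad F_0=S(x_0)^{-1}.
\]
Its Itô form is $\dd F=F\Gamma_{\mathrm dZ}+F\Lambda(Z)\dd t$, where $\Lambda=\frac12\sum_{i,j}a_{ij}(\Gamma_{e_j}\Gamma_{e_i}+\partial_j\Gamma_{e_i})$ is bounded and Lipschitz. By \eqref{eq:gamma} and the chain rule, $\dd(FaF^\top)=0$. Hence $FaF^\top=I$, and $F$ is bounded. Define $\widehat W$ by $\widehat W_0=0$ and
\begin{equation}\label{eq:What}
\dd\widehat W=F(\mathrm dZ-\bar b\dd t)=\vartheta\dd t+\dd\widetilde B,\qquad
\vartheta=F\big(\ell(Z,\xi')/\delta-\omega-\bar b\big).
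\end{equation}
Here $\widetilde B=\int FS(Z)\dd B$ is a Brownian motion by Lévy's characterization.

\begin{lemma}\label{lem:develop}
On $[0,T']$ we have $\HH(\Law(Z)|Q_{\bar b})\le\HH(\Law(\widehat W)|\W)$.
\end{lemma}
\begin{proof}
Since $F^{-1}=aF^\top$, the pair $(Z,F)$ solves the closed system
\[
\dd Z=\bar b(Z)\dd t+a(Z)F^\top\dd\widehat W,\qquad\dd F=F\Gamma_{\mathrm dZ}(Z)+F\Lambda(Z)\dd t .
\]
Its coefficients are globally Lipschitz after a cutoff outside the range of $F$. Let $Z^*$ solve \eqref{eq:limit} with drift $\bar b$, and construct $F^*$ and $\widehat W^*$ from $Z^*$ in the same way. Then $\widehat W^*$ is a Brownian motion, and $(Z^*,F^*)$ solves the same system driven by $\widehat W^*$. The Euler approximations of a Lipschitz equation driven by a semimartingale converge uniformly in probability \cite[Section V.4]{Pro05}. Along a subsequence they converge almost surely for both drivers, and their limit defines a Borel map $\Phi$ with $Z=\Phi(\widehat W)$ and $Z^*=\Phi(\widehat W^*)$. The entropy decreases under $\Phi$.
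\end{proof}

The following computation explains the form of the filter.

\begin{proposition}\label{pro:key}
Let $\ell_0=v+\frac12\Gamma_vv$ and $V=F\big(\ell_0-\delta(\omega+\bar b)\big)$. There is a process $\widetilde W$ such that $(\widetilde W,\widetilde B)$ is a $2d$-dimensional Brownian motion and
\[
\dd V=\dd\widetilde W-\dd\widehat W+\alpha\dd t+\dd N,\qquad\alpha=\OO(\kappa),\qquad\frac{\mathrm d[N]}{\mathrm dt}=\OO(\kappa^2\delta).
\]
Moreover, $\vartheta-V/\delta=\OO(\kappa)$ and $V_0-W_\delta=\OO(\delta)$.
\end{proposition}
\begin{proof}
We have $|\ell(Z,\xi')-\ell_0|\le C|\xi'-X'|+C|v|^3=\OO(\kappa\delta)$. Together with \eqref{eq:What} and \eqref{eq:v0}, this proves the last two claims.

Write $\simeq$ for equality of Itô differentials up to a term $\alpha\dd t+\dd N$ with the stated bounds. By Lemma \ref{lem:tracking}, $\OO(\kappa\sqrt\delta)\dd Z\simeq0$, and in particular $\OO(\delta)\dd Z\simeq0$. By Itô's formula and \eqref{eq:bbar},
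\[
\delta\dd\big(F(\omega+\bar b)\big)=\OO(\delta^{(1+s)/2})\dd Z+\OO(\delta^{s/2})\dd t\simeq0,
\]
so that $\dd V\simeq\dd(F\ell_0)$.

We compute the three terms of $\dd(F\ell_0)$ using
\[
\dd[v^i,v^j]=\big(2a_{ij}+\OO(\sqrt\delta)\big)\dd t,\qquad\dd[Z^i,v^j]=-a_{ij}\dd t .
\]
In $\dd\ell_0$, the terms in which $\Gamma$ is differentiated have the form $\OO(\delta)\dd Z+\OO(\sqrt\delta)\dd t$. Hence
\begin{align*}
F\dd\ell_0&\simeq F(I+\Gamma_v)(\mathrm dX'-\mathrm dZ)+2F\omega\dd t,\\
(\mathrm dF)\ell_0&\simeq F\Gamma_{\mathrm dZ}\,v=F\Gamma_v\dd Z,\\
\dd[F,\ell_0]&=F\sum_i\Gamma_{e_i}\dd[Z^i,\ell_0]\simeq-2F\omega\dd t,
\end{align*}
where the second line uses the symmetry in \eqref{eq:gamma}. Adding them gives
\[
\dd V\simeq F(I+\Gamma_v)\dd X'-F\dd Z .
\]
Now $(I+\Gamma_v)(b(X')+r')=\bar b(Z)+\OO(\kappa)$ by Assumption \ref{as:main} and \eqref{eq:bbar}, and the contribution of $M$ is negligible. Therefore
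\[
\dd V\simeq\Xi\dd W'-\dd\widehat W,\qquad\Xi=F(I+\Gamma_v)S(Z+v).
\]
By Taylor's formula and the second identity in \eqref{eq:gamma},
\[
\Xi\Xi^\top=F\big(a+\partial_va+\Gamma_va+a\Gamma_v^\top\big)F^\top+\OO(\delta)=I+\OO(\delta).
\]
Take a measurable polar decomposition $\Xi=(\Xi\Xi^\top)^{1/2}O$ with $O$ orthogonal. Then $|\Xi-O|\le|\Xi\Xi^\top-I|=\OO(\delta)$, so $\Xi\dd W'\simeq\dd\widetilde W$ with $\widetilde W=\int O\dd W'$. The covariation of $\widetilde W$ and $\widetilde B$ vanishes, and Lévy's characterization concludes the proof.
\end{proof}

\subsection{Proof of the main results}

\begin{proof}[Proof of Theorem \ref{thm:entropy}]
Proposition \ref{pro:key} and Lemma \ref{lem:stable} with $\zeta=W_\delta$ give
\[
\HH(\Law(\widehat W)|\W)\le C(T\kappa^2+\delta)\le CT\kappa^2 .
\]
By Lemma \ref{lem:develop}, \eqref{eq:change} and \eqref{eq:bbar}, the same bound holds for $\HH(\Law(Z)|Q_b)$ on $[0,T']$. On $[T',T]$ the process $Z$ is a diffusion without drift. By the chain rule for the entropy and (G1), this interval adds at most $C\,\E\int_{T'}^T|b(Z_t)|^2\dd t\le C\delta$.
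\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tv}]
For two deterministic inputs $\xi$ and $\bar\xi$, the drifts in \eqref{eq:filter} differ by at most $C|\xi_{t+\delta}-\bar\xi_{t+\delta}|/\delta$. By (G1) and Pinsker's inequality,
\begin{equation}\label{eq:lip}
\TV\big(K_\delta(\xi,\cdot),K_\delta(\bar\xi,\cdot)\big)\le\frac C\delta\,\|\xi-\bar\xi\|_{L^2([0,T])} .
\end{equation}
Averaging over the coupling in \eqref{eq:ball} gives $\TV(PK_\delta,Q_{b,a'}K_\delta)\le C\sqrt T\epl/\delta$.

It remains to compare $Q_{b,a'}K_\delta$ with $Q_{b,a}$, and we may assume $\eta\le\sqrt\delta$. Let $X$ have law $Q_{b,a'}$. If $q\ge1$, then $X=\OO(1)$ by Lemma \ref{lem:moments}. Apply Theorem \ref{thm:entropy} with $\xi=X$, $r=0$, $\dd M=((a')^{1/2}-S)(X)\dd W$ and $\kappa=\max\{\delta^{s/2},\eta/\sqrt\delta\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
The upper bound is contained in Theorem \ref{thm:tv}. For the lower bound we hide a rapidly oscillating drift in a small perturbation of a process without drift. For $w\in(0,1]$, let $\alpha=c_0w^s$ and
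\[
b_1(x)=\alpha\,a_{11}(x)\sin(x_1/w)\,e_1,\qquad\chi(x)=2\alpha w^2\sin(x_1/w)\,e_1 .
\]
Fix $c_0\le1/8$ so small that $b_1\in\mathcal B_s$ for all $w$. Note that $\frac12a:\nabla^2\chi=-b_1$ and $|\nabla\chi|\le2\alpha w\le1/4$. Let $\dd X=S(X)\dd W$ with $X_0=x_0$.

\emph{Step 1: $Q_0$ and $Q_{b_1}$ are separated.} The density of $Q_{b_1}$ with respect to $Q_0$ is the stochastic exponential $\mathcal E_T$ of $N=\int(S^{-1}b_1)(X)\cdot\mathrm dW$, and $[N]_T\le C\alpha^2T$. Itô's formula for $\cos(2X^1/w)$ gives
\[
\Big|\E\int_0^Ta_{11}(X_t)\cos(2X^1_t/w)\dd t\Big|\le w^2 .
\]
Hence $\E N_T^2\ge c\alpha^2T$ for small $w$. Since $\E N_T^4\le C\alpha^4T^2$, Hölder's inequality yields $\E|N_T|\ge c\alpha\sqrt T$. If $\alpha^2T\le1$, then $\E(\mathcal E_t-1)^2\le C\alpha^2T$, so the $L^2$ norm of $\mathcal E_T-1-N_T=\int(\mathcal E-1)\dd N$ is at most $C\alpha^2T$. Thus, when $w$ and $\alpha\sqrt T$ are small enough,
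\begin{equation}\label{eq:sep}
\TV(Q_0,Q_{b_1})=\tfrac12\E|\mathcal E_T-1|\ge c_1\alpha\sqrt T .
\end{equation}

\emph{Step 2: the perturbation.} For $k\in(0,1]$ set $\lambda=k/w^2$, and let $P$ be the law of the solution of
\[
\dd\xi=b_1(\xi)\dd t-\lambda(\xi-X)\dd t+S(\xi)\dd W,\qquad\xi_0=x_0 .
\]
With $\chi$, $\nabla\chi$ and $b_1$ evaluated at $\xi$, the process $D=\xi-X+\chi$ satisfies
\[
\dd D=\big(-\lambda(I+\nabla\chi)(D-\chi)+\nabla\chi\,b_1\big)\dd t+\big(S(\xi)-S(X)+\nabla\chi\,S(\xi)\big)\dd W .
\]
By Itô's formula and Young's inequality,
\[
\frac{\mathrm d}{\mathrm dt}\E|D|^2\le-(\lambda-C)\E|D|^2+C\big(\lambda\alpha^2w^4+\alpha^4w^2/\lambda+\alpha^2w^2\big).
\]
If $\lambda$ exceeds a fixed constant, the right-hand side is at most $-\frac\lambda2\E|D|^2+C\alpha^2w^2$. Since $|D_0|$ and $|\chi|$ are at most $2\alpha w^2$, we obtain the first of the bounds
\begin{equation}\label{eq:hide}
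\sup_t\E|\xi_t-X_t|^2\le C_1\alpha^2w^4/k,\qquad\TV(P,Q_{b_1})\le C_2\sqrt k\,\alpha\sqrt T .
\end{equation}
The second follows from the first by (G1) and Pinsker's inequality. The constants $c_1,C_1,C_2$ do not depend on $k$.

\emph{Step 3: conclusion.} Fix $k$ with $C_2\sqrt k\le c_1/2$, and take
\[
w=c_2\min\{\epl^{1/(s+2)},T^{-1/(2s)}\}.
\]
If $c_2$ is small enough, all the conditions above hold and $C_1\alpha^2w^4/k\le\epl^2$, so that $P\in\mathcal N_\epl(Q_0)$. Trivially $Q_{b_1}\in\mathcal N_\epl(Q_{b_1})$. For every kernel $K$,
\[
\TV(Q_0,Q_{b_1})\le\TV(Q_0,PK)+\TV(P,Q_{b_1})+\TV(Q_{b_1}K,Q_{b_1}).
\]
By \eqref{eq:sep} and \eqref{eq:hide}, $\mathfrak D(T,\epl)\ge c_1\alpha\sqrt T/4$, which is the claimed bound.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:weak}]
Let $\chi_R$ be a smooth cutoff equal to one on the ball of radius $R$. Set $a_R=\chi_Ra+(1-\chi_R)I$ and $Q^R=Q_{\chi_Rb,a_R}$, and let $K$ be the filter built from $a_R$ with width $\delta$. By Theorem \ref{thm:tv}, with the Hölder exponent $s$ of $\chi_Rb$,
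\[
\TV(P_nK,Q_b)\le\TV(P_nK,Q_bK)+2\TV(Q_b,Q^R)+C_R\sqrt T\delta^{s/2}.
\]
The first term vanishes as $n\to\infty$, by \eqref{eq:lip} and Skorokhod's representation theorem. The second is at most twice the probability that $X$ leaves the ball before time $T$. Let $n\to\infty$, then $\delta\to0$, then $R\to\infty$, and extract a diagonal sequence of parameters.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unknown}]
Let $X$ be coupled with $\xi$ as in \eqref{eq:ball}. We have
\[
X_{t+\Delta}-X_t=S(W_{t+\Delta}-W_t)+\Delta\,b(X_t)+\OO(\Delta^{1+s/2}).
\]
Hence $\Delta^{-1}(X_{t+\Delta}-X_t)^{\otimes2}=a+\mu_t+\OO(\Delta^{(1+s)/2})$. Here $\mu_t=\OO(1)$ is determined by $X$ up to time $t+\Delta$ and has mean zero given $X$ up to time $t$. So $\mu_t$ and $\mu_r$ are orthogonal when $|t-r|\ge\Delta$. Replacing $X$ by $\xi$ with the Cauchy--Schwarz inequality, we get
\[
\E|\widehat a-a|\le C\Big(\sqrt{\Delta/T}+\Delta^{(1+s)/2}+\frac\epl{\sqrt\Delta}+\frac{\epl^2}\Delta\Big)\le C\sqrt{\gamma\delta/T},
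\]
where we used $\epl^2/\Delta=\Delta/T\le1$ and $T\Delta^s\le\gamma^2\le1$.

Let $a^*=\Pi_{\mathcal A}(a+\rho N)$. Given $\xi$, the laws of $\widehat a+\rho N$ and $a+\rho N$ are at distance at most $|\widehat a-a|/\rho$. Replacing $\widetilde a$ by $a^*$, both in the output and in the filter, therefore costs at most $C\gamma^{1/4}$. The matrix $a^*$ is independent of $\xi$, and $|(a^*)^{1/2}-a^{1/2}|\le C\rho|N|$. Applying Theorem \ref{thm:tv} conditionally on $a^*$ gives the remaining error $C(\gamma+\rho\sqrt{T/\delta})\le C\gamma^{1/4}$.
\end{proof}

\section{Lévy area correction}\label{sec:levy}

We now consider the model of \cite{PRZ25} with general multiplicative noise,
\begin{equation}\label{eq:colored}
\dd X^\epl_t=h(X^\epl_t)\dd t+g(X^\epl_t)\frac{Y_t}\epl\dd t,\qquad
\dd Y_t=-\frac A{\epl^2}Y_t\dd t+\frac\sigma\epl\dd\beta_t,\qquad X_0^\epl=x_0 .
\end{equation}
Here $Y_t\in\R^n$, $\beta$ is a Brownian motion, and the eigenvalues of $A$ have positive real parts. We assume $Y_0=\OO(1)$, so that $Y=\OO(1)$. Let $\Sigma=\sigma\sigma^\top$, and let $\Sigma_\infty$ solve $A\Sigma_\infty+\Sigma_\infty A^\top=\Sigma$. With $\varphi(x,y)=(\partial_{g(x)y}\,g)(x)A^{-1}y$, the coefficients of the limit equation are
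\begin{equation}\label{eq:effective}
a=gA^{-1}\Sigma A^{-\top}g^\top,\qquad b=h+b_g,\qquad b_g(x)=\int\varphi(x,y)\,\mathcal N(0,\Sigma_\infty)(\mathrm dy).
\end{equation}
The term $b_g$ is the Lévy area correction of \cite[Section 2]{PRZ25}.

We also allow discrete noisy observations, $\xi_t=X^\epl_{k\Delta}+\varsigma\eta_k$ for $k\Delta\le t<(k+1)\Delta$, where the errors $\eta_k=\OO(1)$ are independent of the system. The case $\Delta=\varsigma=0$ stands for $\xi=X^\epl$.

\begin{theorem}\label{thm:colored}
Let $h$ satisfy Assumption \ref{as:main}(ii), let $g\in C^3$ be bounded with bounded derivatives, and let $a$ in \eqref{eq:effective} be uniformly positive definite. Let $X^\epl$ be an adapted solution of \eqref{eq:colored}, and suppose that $\bar\epl=\epl+\sqrt\Delta+\varsigma\le1$. Then the filter \eqref{eq:filter} with $\delta=\bar\epl^{\,2/(s+2)}$ satisfies
\[
\HH(\Law(Z)\,|\,Q_{h+b_g})\le CT\,\bar\epl^{\,2s/(s+2)}\qquad\text{for all }T\ge1 .
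\]
\end{theorem}

The filter uses only $a$, which does not determine $b_g$. The Lévy area correction in the output is inherited from the data.

\begin{proof}
We first show that $\langle X^\epl\rangle^q=\OO(1)$, for which we may assume $q\ge1$. For a small $\varrho>0$, let $\pi(y)=y/\sqrt{1+|y|^2/\varrho^2}$. Then $|\pi(y)|\le\min\{\varrho,|y|\}$ and $|I-\nabla\pi(y)|\le C_\varrho|y|$. Set $\bar X=X^\epl+g(X^\epl)A^{-1}\pi(\epl Y)$. This process has a bounded diffusion coefficient, and its drift is
\[
\mu=h+gA^{-1}(I-\nabla\pi)AY/\epl+(\partial_{h+gY/\epl}\,g)A^{-1}\pi+\tfrac12gA^{-1}(\Sigma:\nabla^2\pi),
\]
with $h,g$ evaluated at $X^\epl$ and $\pi$ at $\epl Y$. Thus $|\mu-h|\le C\varrho|h|+C_\varrho(1+|Y|^2)$ and $|\bar X-X^\epl|\le C\varrho$, where $C$ does not depend on $\varrho$. For small $\varrho$, Assumption \ref{as:main}(ii) gives $\bar X\cdot\mu\le-c|\bar X|^2+C(1+|Y|^4)$, and Lemma \ref{lem:moments} proves the claim.

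We now use the usual corrector expansion. Write $\varphi_i(x,y)=y^\top\Phi_i(x)y$ with $\Phi_i$ symmetric. Let $\Upsilon_i$ solve $A^\top\Upsilon_i+\Upsilon_iA=\Phi_i$, and put $\chi_i(x,y)=y^\top\Upsilon_i(x)y$. Since $\Sigma:\Upsilon_i=\Sigma_\infty:\Phi_i$, we have
\[
\big(-Ay\cdot\nabla_y+\tfrac12\Sigma:\nabla_y^2\big)\chi=b_g-\varphi .
\]
Define $X=X^\epl+\epl g(X^\epl)A^{-1}Y+\epl^2\chi(X^\epl,Y)$, so that $X-X^\epl=\OO(\epl)$. By Itô's formula, with all coefficients evaluated at $(X^\epl,Y)$,
\[
\dd X=b\dd t+gA^{-1}\sigma\dd\beta+\epl\big((\partial_hg)A^{-1}Y+\nabla_x\chi\,(gY+\epl h)\big)\dd t+\epl\nabla_y\chi\,\sigma\dd\beta .
\]
The process $W=\int(S^{-1}g)(X^\epl)A^{-1}\sigma\dd\beta$ is a Brownian motion, and $gA^{-1}\sigma\dd\beta=S(X^\epl)\dd W$. Hence $X$ has the form required in Theorem \ref{thm:entropy}, with $r=\OO(\epl^s)$ and $m=\OO(\epl)$.

We include the errors $\eta_k$ in $\mathcal F_0$. Since $X_t-X_{k\Delta}=\OO(\sqrt\Delta)$ on each sampling interval, we have $\xi-X=\OO(\bar\epl)$. Finally, $b_g$ is bounded and Lipschitz, so Assumption \ref{as:main} holds with a larger $L$. Theorem \ref{thm:entropy} now applies with $\kappa=\delta^{s/2}=\bar\epl/\delta$.
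\end{proof}

The conclusions of Section \ref{sec:estimators} therefore hold when $T\bar\epl^{\,2s/(s+2)}\to0$. The entropy bound also covers the order of limits considered in \cite{PRZ25}.

\begin{corollary}
In the setting of Theorem \ref{thm:colored}, let $E_T$ be events with $Q_b(E_T)\le e^{-\lambda T}$ for some $\lambda>0$ and all large $T$. Then
\[
\limsup_{T\to\infty}\mathbb P(Z\in E_T)\le C\bar\epl^{\,2s/(s+2)}/\lambda .
\]
In particular, every estimator with exponentially small error probabilities under white noise is consistent on the whitened data, as $T\to\infty$ and then $\bar\epl\to0$.
\end{corollary}
\begin{proof}
Use the inequality $P(E)\log(1/Q(E))\le\HH(P|Q)+\log2$.
\end{proof}

\section{Asymptotic normality for additive colored noise}\label{sec:long}

The threshold of Theorem \ref{thm:sharp} concerns arbitrary perturbations and nonparametric drifts. With more structure, much longer trajectories can be whitened. In this section $g=G$ is constant, $Y_0=0$, and $a$ is known and positive definite, so that $b=h$. We call a drift \emph{contractive} if it is $L$-Lipschitz, $|h(0)|\le L$, and
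\[
(h(x)-h(y))\cdot(x-y)\le-|x-y|^2/L .
\]
Given a preliminary guess $\widehat h$, we replace \eqref{eq:filter0} on $[0,T-\delta]$ by
\begin{equation}\label{eq:pilot}
\dd Z_t=\widehat h(Z_t)\dd t+\frac{X^\epl_{t+\delta}-Z_t-I_t}\delta\dd t+S\dd B_t,\qquad
I_t=\int_0^t\big(\widehat h(X^\epl_{r+\delta})-\widehat h(Z_r)\big)\dd r .
\end{equation}
As before, $Z_0=x_0$ and the drift is zero on $[T-\delta,T]$.

\begin{proposition}\label{pro:pilot}
Let $h$ and $\widehat h$ be deterministic and contractive, and let $\upsilon$ be the Lipschitz constant of $\phi=h-\widehat h$. If $\epl^2\le\delta\le1$, the solution of \eqref{eq:pilot} satisfies
\[
\TV(\Law(Z),Q_h)\le C\big(\sqrt\delta+\upsilon\sqrt{T\delta}+\sqrt T\epl^2\delta^{-3/2}\big).
\]
\end{proposition}
\begin{proof}
Let $R=S^{-1}GA^{-1}\sigma$, so that $RR^\top=I$ and $W=R\beta$ is a Brownian motion. Then $\dd X^\epl=h(X^\epl)\dd t+S\dd(W+e)$, where
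\[
e_t=-\epl S^{-1}GA^{-1}Y_t=\int_0^tJ(t-r)\dd\beta_r,\qquad|J(t)|\le Ce^{-ct/\epl^2}.
\]
We write $X'_t=X^\epl_{t+\delta}$, and likewise $W'$ and $e'$. The process $v_t=X'_t-Z_t-I_t$ satisfies
\[
\dd v=\big(\phi(X')-v/\delta\big)\dd t+S\dd(W'+e'-B).
\]
We have $X^\epl=\OO(1)$ by the proof of Theorem \ref{thm:colored}, and $e=\OO(\epl)$. Lemma \ref{lem:moments} applied to $v-Se'$ gives $v=\OO(\sqrt\delta)$. By contractivity, $I_t\cdot\dot I_t\le-|I_t|^2/L+L|v_t||I_t|$, so $I_t$ and $X'-Z$ are $\OO(\sqrt\delta)$ as well. As in the proof of Theorem \ref{thm:entropy}, the interval $[T-\delta,T]$ then contributes at most $C\sqrt\delta$, and we work on $[0,T-\delta]$.

Let $\widehat W=S^{-1}(Z-x_0-\int h(Z)\dd t)$. The solution map of the limit equation sends $\widehat W$ to $Z$ and $\W$ to $Q_h$, so it suffices to compare $\widehat W$ with $\W$. We have $\dd\widehat W=\vartheta\dd t+\dd B$ with $\vartheta=S^{-1}(v/\delta-\phi(Z))$. Let $\bar\phi$ be the mollification of $\phi$ at scale $\sqrt\delta$, and set $V=S^{-1}(v-\delta\bar\phi(Z))-e'$. Then
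\[
\dd V=\dd W'-\dd\widehat W+S^{-1}\big(\phi(X')-\phi(Z)\big)\dd t-\delta S^{-1}\dd\bar\phi(Z).
\]
The last two terms equal $\alpha\dd t+\dd N$ with $\alpha=\OO(\upsilon\sqrt\delta)$ and $\mathrm d[N]/\mathrm dt=\OO(\upsilon^2\delta^2)$. Moreover, $\vartheta-(V+e')/\delta=\OO(\upsilon\sqrt\delta)$ and $V_0=W_\delta+\OO(\delta)$.

We repeat the proof of Lemma \ref{lem:stable}, keeping $e$ in the reference law. Define $D$ as there with $\zeta=W_\delta$, and let $u=\alpha+D/\delta$. Put
\[
\beta^*_t=\beta_t+R^\top\int_0^{(t-\delta)_+}u_r\dd r,
\]
and construct $W^*$ and $e^*$ from $\beta^*$ as $W$ and $e$ are constructed from $\beta$. Young's convolution inequality gives $\|e^*-e\|_{L^2}\le C\epl^2\|u\|_{L^2}$. Then $\widehat W=\Psi((W^*+e^*)',B^*)$, where
\[
B^*=B+\int\Big(\vartheta-\frac{V+e'}\delta+\frac D\delta+\frac{(e-e^*)'}\delta\Big)\dd t .
\]
Let $\mathbb G$ be the law of $\Psi(W'+e',B)$. By (G1), applied conditionally on $\beta|_{[0,\delta]}$, and by \eqref{eq:D} and $\epl^2\le\delta$,
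\[
\HH(\Law(\widehat W)|\mathbb G)\le C(\delta+T\upsilon^2\delta).
\]

It remains to compare the centered Gaussian law $\mathbb G$ with $\W$. By linearity,
\[
\Psi(W'+e',B)=\Psi(W',B)+\int\mathcal Te'\dd t,\qquad\mathcal Tf=\delta^{-1}(f-k*f),\qquad k(t)=\delta^{-1}e^{-t/\delta}.
\]
The first term is a Brownian motion by Lemma \ref{lem:exact}. The part of its drift which depends on $\beta$ is $\mathcal U\dot\beta$, and $e'=\mathcal J\dot\beta$, where the operators $\mathcal U$ and $\mathcal J$ have the kernels
\[
\delta^{-1}e^{-(t-(r-\delta)_+)/\delta}R\,\mathbf 1_{\{r<t+\delta\}}\qquad\text{and}\qquad J(t+\delta-r)\mathbf 1_{\{r<t+\delta\}}.
\]
Under $\mathbb G$, the integral of $f\in L^2$ against the path therefore has variance $\langle f,(I+\mathcal C)f\rangle_{L^2}$, with
\[
\mathcal C=\mathcal T\mathcal J\mathcal U^*+\mathcal U\mathcal J^*\mathcal T^*+\mathcal T\mathcal J\mathcal J^*\mathcal T^* .
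\]
We have $\|\mathcal T\|\le2/\delta$, $\|\mathcal J\|\le C\epl^2$, $\|\mathcal J\|_{\mathrm{HS}}\le C\epl\sqrt T$ and $\|\mathcal U\|_{\mathrm{HS}}\le C\sqrt{T/\delta}$. Hence $\|\mathcal C\|_{\mathrm{HS}}\le C\sqrt T\epl^2\delta^{-3/2}$. We may assume that this norm is at most $1/2$. In terms of the eigenvalues $\lambda_i$ of $\mathcal C$,
\[
\HH(\mathbb G|\W)=\frac12\sum_i\big(\lambda_i-\log(1+\lambda_i)\big)\le\frac12\|\mathcal C\|_{\mathrm{HS}}^2 .
\]
Pinsker's inequality and the triangle inequality conclude the proof.
\end{proof}

Now let $h=\theta f$, as in \cite[Section 3]{PRZ25}, where $f$ is Lipschitz and the matrix $\theta$ is unknown. For a fixed lag $\tau>0$, set $f_k=f(X^\epl_{(k-1)\tau})$ and
\[
\check\theta=\Big(\sum_k\big(X^\epl_{(k+1)\tau}-X^\epl_{k\tau}\big)\otimes f_k\Big)\Big(\sum_k\int_{k\tau}^{(k+1)\tau}f(X^\epl_t)\otimes f_k\dd t\Big)^{-1}.
\]
The sums run over $1\le k\le T/\tau-1$, and $\check\theta=0$ if the second matrix is singular.

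\begin{theorem}\label{thm:long}
Let $\theta$ belong to a compact convex set $\Theta$ such that $\theta'f$ is contractive for all $\theta'\in\Theta$. Assume that $\mathcal M=\E^\mu[f\otimes f]$ is invertible, where $\mu$ is the invariant measure of the limit equation, and let $\tau$ be sufficiently small. Let $T\to\infty$ and $T\epl^4\to0$. Run \eqref{eq:pilot} with
\[
\delta=(T\epl^4)^{1/4},\qquad\widehat h=\Pi_\Theta\big(\check\theta+T^{-1/2}\delta^{-1/4}N\big)f,
\]
where $N$ is an independent matrix with independent standard Gaussian entries. Then $\TV(\Law(Z),Q_{\theta f})\to0$. In particular, the unmodified MLE
\[
\widehat\theta=\Big(\int_0^T\mathrm dZ_t\otimes f(Z_t)\Big)\Big(\int_0^Tf(Z_t)\otimes f(Z_t)\dd t\Big)^{-1}
\]
satisfies $\sqrt T(\widehat\theta-\theta)\to SN\mathcal M^{-1/2}$ in law, which is the efficient limit of the white noise model.
\end{theorem}
\begin{proof}
We first show that $\sqrt T(\check\theta-\theta)$ is tight. Write $\check\theta-\theta=(T^{-1}\sum_k\eta_k\otimes f_k)\mathcal M_T^{-1}$. Here $\eta_k$ is the increment of $S(W+e)$ over $[k\tau,(k+1)\tau]$, and $T\mathcal M_T$ is the second sum in the definition of $\check\theta$. The conditional mean of $\eta_k$ given $\mathcal F_{(k-1)\tau}$ is $\OO(e^{-c\tau/\epl^2})$. After subtracting it, terms whose indices differ by at least two are orthogonal. Since $T\epl^4\le1$, the first factor has $L^2$ norm at most $CT^{-1/2}$.

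Let $X$ solve the limit equation driven by $W$. Lemma \ref{lem:moments} applied to $X^\epl-Se-X$ gives $X^\epl-X=\OO(\epl)$. By contractivity $X$ is mixing, and the ergodic theorem shows that
\[
\mathcal M_T\to\frac1\tau\int_\tau^{2\tau}\E^\mu[f(X_t)\otimes f(X_0)]\dd t
\]
in probability. This limit tends to $\mathcal M$ as $\tau\to0$, so it is invertible for small $\tau$. Tightness follows.

As in the proof of Theorem \ref{thm:unknown}, replacing $\check\theta$ by $\theta$ in $\widehat h$ changes the law of $Z$ by at most $\E\min\{1,\delta^{1/4}\sqrt T|\check\theta-\theta|\}$, which tends to zero. After this replacement, $\widehat h$ is independent of the data and $\upsilon\le CT^{-1/2}\delta^{-1/4}|N|$. Proposition \ref{pro:pilot}, applied conditionally on $N$, bounds the remaining distance by $C\delta^{1/4}$. The limit law of the MLE follows as in Example \ref{ex:mle}.
\end{proof}

\begin{example}
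For $d=1$, $f(x)=-x$ and $\theta=G=A=\sigma=1$, the limit variance is $2$. The formal computation in \cite[Section 6.3]{PRZ25} gives $2(1+\delta)$ for the filtered MLE with fixed width $\delta$, when $T=\epl^{-\lambda}$ and $\lambda<4$.
\end{example}

\section{Conclusion}\label{sec:conclusion}

We showed that the incompatibility between colored noise data and their white noise limit can be removed from the data themselves, for all estimators at once. A randomized exponential filter turns weak convergence into convergence in total variation on path space, and it attains the exact order of the Le Cam deficiency over Hölder drifts and mean square perturbations.

Some questions remain open. The lower bound concerns the whole neighborhood \eqref{eq:ball}. We do not claim that the rate in Theorem \ref{thm:colored} is optimal for Ornstein--Uhlenbeck noise, and the order of the deficiency for $s>1$ is unknown. Our quantitative results require a bounded and uniformly elliptic diffusion matrix, so the example in \cite[Section 5]{PRZ25} is covered only by Corollary \ref{cor:weak}. For an unknown state-dependent diffusion matrix, Theorem \ref{thm:tv} shows that an independent estimate satisfying Assumption \ref{as:main}(i) with error $o(\sqrt{\delta/T})$ suffices, but we have not determined the resulting threshold. Finally, it would be interesting to remove the contractivity assumption from Section \ref{sec:long}.

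\end{document}
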